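\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ew}{e_{\omega}}
\newcommand{\be}{\mathbf{e}}

\title{A short proof of geometric tracking for a spherical robot,\\ with corrected control laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives one elementary proof of the two tracking theorems of Gajbhiye and Banavar for an inertially symmetric spherical robot with three rotors. Their control laws fail as printed, so we first correct them to satisfy the energy identity on which the original argument rests. We then show that the error energy loses a fixed fraction of its value in every three units of time. Orientation is tracked exponentially from an explicit sublevel set of the energy, and contact position from every initial state. For bounded reference angular velocity this holds for a whole class of corrected feedforward terms. For one explicit member of the class in each problem, no bound is needed.
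\end{abstract}

\section{Introduction}
Geometric tracking laws for mechanical systems are usually designed so that an error energy decreases. Since the damping acts on the velocity error alone, a further argument is needed to show that the configuration error vanishes as well. In this paper we simplify both steps for a sphere that rolls on a plane, driven by three internal rotors.

For this robot, \citet{GB} state local asymptotic tracking of an orientation (their Theorem 2) and of a contact position together with an angular velocity (their Theorem 4). They compute the rate of the energy with an affine connection. They conclude by Lie brackets and an external stabilization theorem in the first case, and by LaSalle's principle in the second. That principle applies to an autonomous closed loop, as in the constant spin problem of \citet{Kosaraju}, but not directly to a general time-varying reference. For such references the simplest complete method we know adds a small cross term to the energy, see \citep{BM} and \citep[Proposition 3]{Lee}. One then chooses its weight so that the new function remains positive definite while its derivative becomes negative definite. Other position tracking laws for spherical robots are given in \citep{MM} and \citep{Madhushani}, and a rigid body with rotors is treated in \citep{Nayak}.

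The contribution of this paper is a proof of both theorems that uses no connection, controllability test, invariance principle or cross term. In the inertial frame the effective inertia is constant, so the energy identity takes one line. Convergence then comes from one observation: if the velocity error is small on average over a time interval, the restoring torque is nearly constant there, and must therefore be small too. Bounding an energy by its loss over an interval, with the help of two instants of small velocity, is a device from the theory of damped evolution equations, see \citep{Nakao}. It is also close to the observability argument of \citet{Anderson}. Errors in the inertial frame are used in \citep{Madhushani}. We claim only the resulting proof, and not these ingredients.

The statements need a correction. The printed feedforward term of \citep{GB} omits the rotor momentum, and the printed position feedback has the wrong sign. Also, a matrix position gain cannot in general be applied to body components, so we place it inside the potential. The Appendix shows that each of these defects can destroy stability. What we prove is therefore the two theorems for laws that do satisfy the energy identity asserted in \citep{GB}. All positive definite gains are allowed, with diagonal weights in the orientation potential as in the original. The reference is any $C^2$ curve. Its angular velocity must be bounded unless we use a particular feedforward term given below. Convergence is exponential, locally for orientation and from every initial state for position.

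Section 2 recalls the model. Section 3 contains the energy identity, the decay lemma and orientation tracking. Section 4 treats the contact position, and Section 5 compares the proof with the earlier ones.

\section{Model of the spherical robot}
The robot has radius $r$ and total mass $m_T$, and its center of mass lies at its geometric center. We use the following notation:
\begin{itemize}
\item $\be_1,\be_2,\be_3$: the inertial basis, with $\be_3$ vertical; $x$: the position of the center;
\item $R\in SO(3)$: the orientation; $\omega$: the body angular velocity; $\Gamma=R^T\be_3$;
\item $\dot\Theta\in\mathbb R^3$: the rotor speeds; $u\in\mathbb R^3$: the rotor torques;
\item $I_0>0$, $J>0$: the scalar inertias of the body and of a rotor about its axis, written $I_s+2J_b$ and $J_a$ in \citep{GB};
\item $\widehat p\,q=p\times q$, with $\vee$ the inverse of the hat map.
\end{itemize}
Equations (2), (7) and (8) of \citep{GB} are
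\begin{equation}\label{model}
\dot R=R\widehat\omega,\qquad \dot x=r(R\omega)\times\be_3,\qquad
M\dot\omega=J\dot\Theta\times\omega-u,\qquad J(\dot\omega+\ddot\Theta)=u,
\end{equation}
where $M=I_0\Id+m_Tr^2(\Id-\Gamma\Gamma^T)$. This is the matrix given by their constrained Lagrangian; it is misprinted below their equation (7).

\subsection{Dynamics in the inertial frame}
With $d=I_0+m_Tr^2$, the matrix
\[
D=RMR^T=\diag(d,d,I_0)
\]
is constant. Also $\frac{d}{dt}(R\omega)=R\dot\omega$. Hence the momentum $\Pi=(M+J)\omega+J\dot\Theta$ satisfies
\[
\frac{d}{dt}(R\Pi)=\frac{d}{dt}\big(DR\omega+JR(\omega+\dot\Theta)\big)
=R(J\dot\Theta\times\omega-u)+R(u+J\omega\times\dot\Theta)=0.
\]
From this classical conservation law we need only that $|\Pi|$ is constant.

\section{Tracking an orientation}
Let $R_d:[0,\infty)\to SO(3)$ be of class $C^2$, with $\dot R_d=R_d\widehat\omega_d$. Put
\[
R_e=R_d^TR,\qquad \eta=R_e^T\omega_d,\qquad \ew=\omega-\eta,\qquad E=R\ew=R\omega-R_d\omega_d .
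\]
Then $\dot R_e=R_e\widehat{\ew}$ and $\dot E=R(\dot\omega-R_e^T\dot\omega_d)$. For $K_p=\diag(\lambda_1,\lambda_2,\lambda_3)$ with all $\lambda_i>0$, the modified trace function and its differential are
\begin{equation}\label{trace}
V=\tr\big(K_p(\Id-R_e)\big),\qquad dV=(K_pR_e-R_e^TK_p)^\vee,
\end{equation}
so that $\dot V=-\tr(K_pR_e\widehat{\ew})=dV\cdot\ew$.

We compare $V$ with $dV$ by Rodrigues' formula, as \citet{Lee} does for another potential. Let $a=\tr K_p-\max_i\lambda_i$, and write $R_e=\exp(\theta\widehat n)$ with $|n|=1$ and $0\le\theta\le\pi$. Then $V=\mu(1-\cos\theta)$, where $\mu=\tr K_p-n\cdot K_pn\ge a$. Thus $V$ is comparable to $\theta^2$. Since $n\cdot dV=\partial V/\partial\theta=\mu\sin\theta$,
\begin{equation}\label{grad}
|dV|^2\ge\mu^2\sin^2\theta=V(2\mu-V)\ge V(2a-V).
\end{equation}

With a constant symmetric damping matrix $K$, the control law is
\begin{equation}\label{law}
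u=dV+K\ew-f_{FF},\qquad f_{FF}=MR_e^T\dot\omega_d-J\dot\Theta\times\eta+\phi .
\end{equation}
Any feedforward term can be written in this way for some $\phi$. Substitution in \eqref{model} gives
\begin{equation}\label{error}
D\dot E=R(-dV-K\ew+w),\qquad w=J\dot\Theta\times\ew+\phi .
\end{equation}
Because $D$ is constant, the error energy $H=V+\frac12\ew\cdot M\ew=V+\frac12E\cdot DE$ obeys
\begin{equation}\label{energy}
\dot H=dV\cdot\ew+E\cdot D\dot E=-\ew\cdot K\ew+\ew\cdot\phi .
\end{equation}
So the identity $\dot H=-\ew\cdot K\ew$ used in \citep{GB} holds exactly when $\ew\cdot\phi=0$. We call $\phi$ \emph{admissible} if it is a smooth function of $(R,R_d,\omega_d,\dot\Theta,\ew)$ with $\ew\cdot\phi\equiv0$. The simplest choice is $\phi=0$. Two other admissible choices, needed only when $\omega_d$ is unbounded, are
\[
\phi_1=\big((M+J)\eta\big)\times\ew,\qquad
\phi_2=\phi_1+M^{1/2}\big(\eta\times M^{1/2}\ew\big).
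\]

\begin{thm}\label{stable}
Let $K$ be positive semidefinite and $\phi$ admissible. Then the solutions of \eqref{model}, \eqref{law} exist for all $t\ge0$, and zero tracking error is Lyapunov stable.
\end{thm}
\textit{Proof}: By \eqref{energy}, $H$ does not increase, and it is positive definite in the errors. In particular $\ew$ is bounded. Hence $\omega=\ew+\eta$ and $J\dot\Theta=\Pi-(M+J)\omega$ are bounded on finite intervals, and no solution escapes in finite time. $\blacksquare$

\medskip
In the estimates for the robot, constants may depend on the model, the gains, $\phi$, and upper bounds for $H(0)$ and $|\Pi(0)|$. They may also depend on a bound for $|\omega_d|$ when one is assumed. They never depend on $t$. With this convention,
\begin{equation}\label{w}
w=O(|\ew|)\quad\text{if $\omega_d$ is bounded or $\phi=\phi_1$.}
\end{equation}
Indeed, in the first case the arguments of the smooth function $w$ stay in a compact set, and differentiating $\ew\cdot w\equiv0$ with respect to $\ew$ shows that $w=0$ at $\ew=0$. In the second case $w=(\Pi-(M+J)\ew)\times\ew$.

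The next lemma supplies the convergence in both tracking problems. In it, $v$ plays the role of the velocity error and $g$ that of the restoring torque.

\begin{lem}\label{decay}
Let $v,g:[0,\infty)\to\mathbb R^3$ and $H:[0,\infty)\to[0,\infty)$ be $C^1$, and let $\beta>0$. Let $B(t)$ be a bounded continuous symmetric matrix with $B\ge\beta\,\Id$. Suppose that, uniformly in $t$,
\[
\dot v=-Bg+O(|v|),\qquad \dot g=O(|v|),\qquad \dot H\le-\beta|v|^2,\qquad H=O(|v|^2+|g|^2).
\]
Then $H(t)\le CH(0)\exp(-ct)$, where $C,c>0$ depend only on $\beta$, $\sup\|B\|$ and the implied constants.
\end{lem}
\textit{Proof}: Fix $t$ and let $\delta=\int_t^{t+3}|v|$. On $[t,t+3]$ we have $g=g(t)+O(\delta)$, and so
\begin{equation}\label{impulse}
v(s')-v(s)=-\Big(\int_s^{s'}B\Big)g(t)+O(\delta),\qquad t\le s\le s'\le t+3 .
\end{equation}
Choose $s_1\in[t,t+1]$ and $s_2\in[t+2,t+3]$ at which $|v|\le\delta$. Since $\int_{s_1}^{s_2}B\ge\beta\,\Id$, equation \eqref{impulse} on $[s_1,s_2]$ gives $g(t)=O(\delta)$. On $[t,s_1]$ it then gives $v(t)=O(\delta)$. Thus $H(t)=O(\delta^2)$, while by Cauchy--Schwarz
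\[
\delta^2\le3\int_t^{t+3}|v|^2\le\frac3\beta\big(H(t)-H(t+3)\big).
\]
Hence $H(t)\le L\big(H(t)-H(t+3)\big)$ for a constant $L>1$, that is, $H(t+3)\le(1-1/L)H(t)$. As $H$ does not increase, the claim follows. $\blacksquare$

\begin{thm}\label{orientation}
Consider \eqref{model} under \eqref{law}, with the potential \eqref{trace}, $K$ positive definite and $\phi$ admissible. Suppose that $\omega_d$ is bounded or that $\phi=\phi_2$. If $H(0)\le h<2a$, then $H(t)\le CH(0)\exp(-ct)$ for constants $C,c>0$ as above. In particular $(R_e,\ew)=(\Id,0)$ is locally exponentially stable.
\end{thm}
\textit{Proof}: Take $v=M^{1/2}\ew=R^TD^{1/2}E$, $g=dV$ and $B=M^{-1/2}$. By \eqref{error},
\[
\dot v=-Bg-BK\ew+(Bw-\omega\times v).
\]
If $\omega_d$ is bounded, the bracket is $O(|v|)$ by \eqref{w}. If $\phi=\phi_2$, the bracket equals $B(J\dot\Theta\times\ew+\phi_1)-\ew\times v$, which is again $O(|v|)$ by \eqref{w}. Next, $\dot R_e=R_e\widehat{\ew}$ gives $\dot g=O(|v|)$. Finally \eqref{energy} gives the dissipation bound, and \eqref{grad} gives $V\le|g|^2/(2a-h)$. So Lemma \ref{decay} applies. $\blacksquare$

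\medskip
The level $2a$ is sharp. A half turn $R_e$ about a coordinate axis with largest $\lambda_i$ has $dV=0$ and $V=2a$, and it persists if $\ew(0)=0$. Taking $\omega_d=0$ and $\phi=0$ in the theorem recovers Corollary 3 of \citep{GB}.

\begin{cor}
For constant $R_d$ and positive definite $K$, the law $u=dV+K\omega$ makes $(R,\omega)=(R_d,0)$ locally exponentially stable.
\end{cor}

\section{Tracking the contact point}
Let the desired position $x_d$ lie in the horizontal plane of $x$ and satisfy $\dot x_d=r(R_d\omega_d)\times\be_3$. The contact position error $y=x-x_d$ is horizontal, and $\dot y=rE\times\be_3$. For a symmetric positive definite matrix $k_p$, replace \eqref{trace} by
\begin{equation}\label{position}
V=\tfrac12\,y\cdot k_py,\qquad dV=rR^T(\be_3\times k_py).
\end{equation}
Again $\dot V=r\,k_py\cdot(E\times\be_3)=dV\cdot\ew$. Equations \eqref{error}--\eqref{w} and Theorem \ref{stable} used only this relation and the positive definiteness of $V$, so they remain valid.

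\begin{thm}\label{contact}
Consider \eqref{model} under \eqref{law}, with the potential \eqref{position}, $K$ positive definite and $\phi$ admissible. Suppose that $\omega_d$ is bounded or that $\phi=\phi_1$. Then every solution satisfies $H(t)\le CH(0)\exp(-ct)$, with $C,c>0$ uniform on bounded sets of initial states. In particular $(x-x_d,\ew)=(0,0)$ is globally asymptotically stable.
\end{thm}
\textit{Proof}: Take $v=E$, $g=r\be_3\times k_py$ and $B=D^{-1}$. Equations \eqref{error} and \eqref{w} give $\dot v=-Bg+O(|v|)$, and $\dot y=rE\times\be_3$ gives $\dot g=O(|v|)$. The dissipation bound is \eqref{energy}. As $y$ is horizontal, $2rV=g\cdot(\be_3\times y)\le|g||y|$. Since $|y|^2=O(V)$, it follows that $V=O(|g|^2)$. So Lemma \ref{decay} applies. $\blacksquare$

\subsubsection*{A fixed position with vertical spin}
Let $x_d$ be constant and $R_d\omega_d=\alpha\be_3$ with $\alpha$ constant. Theorem \ref{contact} gives $x\to x_d$ and $R\omega\to\alpha\be_3$. Moreover $\dot\Gamma=-R^T(E\times\be_3)$ decays exponentially, so the reduced attitude $\Gamma$ converges. Its limit depends on the initial state, since a motion with zero error keeps whatever value of $\Gamma$ it starts with.

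\section{Discussion}
The constant matrix $D$ replaces the connection calculus of \citep{GB}. Lemma \ref{decay} replaces the Lie bracket computation, the external stabilization theorem and LaSalle's principle, and it is valid for time-varying references. In comparison with the cross term method, there is no second Lyapunov function to construct or differentiate, no weight to choose and no quadratic form to test. The equation of motion is simply integrated over an interval. The terms orthogonal to the velocity error enter only through the bound \eqref{w}, which is why one proof covers every admissible feedforward term. We have not tried to optimize the rate $c$.

\section*{Appendix}
The following examples explain the form of our statements. They are not used in the proofs.

\paragraph{The printed feedforward term.}
Equation (16) of \citep{GB} reads
\[
f_{FF}=\tfrac12(\omega\times M\eta-M\omega\times\eta)+M(\omega\times\eta)+MR_e^T\dot\omega_d .
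\]
At zero tracking error we have $\omega=\eta$ and $u=-f_{FF}$, so \eqref{model} gives $D\dot E=R\big((J\dot\Theta-M\omega)\times\omega\big)$. Whenever $\omega_d\ne0$, this is nonzero for almost all rotor speeds. Restricting to $\Pi=0$ does not help: for $R=R_d=\Id$ and $\omega=\be_1+\be_3$ it equals $2m_Tr^2\be_2$. Zero error is therefore not preserved, and Theorems 1 and 4 of \citep{GB} are false as printed. Their Theorem 2 takes the energy identity as a hypothesis, which this feedforward term does not satisfy.

\paragraph{The sign of the position feedback.}
For $\omega_d=0$, the printed law is $u=-k_prR^T(\be_3\times y)+k_d\ew$. Take $k_p=k_d=\Id$ and $\Pi=0$, and let the sphere roll without spin along a line through $x_d$. Then $\dot\Theta$ is parallel to $\omega$, and $d\,\ddot y+\dot y-r^2y=0$. This equation has exponentially growing solutions with arbitrarily small initial values.

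\paragraph{A matrix gain on body components.}
Correct the sign but leave $k_p$ in its printed place. For $\omega_d=0$ this gives $u=k_pR^Tz+k_d\ew$ with $z=r\be_3\times y$, which agrees with \eqref{position} when $k_p$ is a scalar. Now take the positive definite matrices
\[
k_p=\begin{pmatrix}1&0&1\\0&1&0\\1&0&2\end{pmatrix},\qquad
k_d=\begin{pmatrix}5&0&2\\0&1&0\\2&0&1\end{pmatrix}.
\]
The linearization at rest, with $R=\Id$ and $y=0$, contains the closed subsystem
\[
\dot z_1=r^2E_1,\qquad d\,\dot E_1=-z_1-5E_1-2E_3,\qquad I_0\dot E_3=-z_1-2E_1-E_3 .
\]
Its $3\times3$ matrix has determinant $r^2/(dI_0)>0$, and hence a positive eigenvalue. By the unstable manifold theorem, a nonconstant solution $(R,y,\omega,\dot\Theta)$ tends to the rest state as $t\to-\infty$. Its error is nonzero, because all states with zero error are equilibria. So zero error is unstable.

\paragraph{Unbounded references.}
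Theorem \ref{contact} cannot allow an arbitrary admissible $\phi$ and an arbitrary reference together. Take $k_p=K=\Id$, $\phi=(\eta-J\dot\Theta)\times\ew$ and $R_d\omega_d=\alpha(t)\be_3$. Then \eqref{error} gives
\[
d\,\ddot y+\dot y+r^2y=\alpha\,\be_3\times\dot y .
\]
Let $\dot\psi=\exp(-t/d)$ and $\alpha=d\,\dot\psi-r^2/\dot\psi$. For every $\rho>0$, the curve $y=\rho(\cos\psi,\sin\psi,0)$ is a solution, and it does not tend to zero.

\end{document}
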